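# The Limits of Parallel Block-Coordinate Maximization for Computing Diagonal Scaling Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted hard thresholding needs a small diagonal matrix that majorizes a given $n\times n$ matrix $C\succeq0$. Aktaş and Pınar compute one by a parallel version of block-coordinate maximization, which they justify by experiments. We determine what this algorithm computes when no coordinate of $C$ is decoupled from the others.

From every full-rank start, its weights converge to the best diagonal matrix that majorizes both $C$ and the matrix obtained by reversing the off-diagonal signs of $C$. The worst-case loss is exactly a factor of two, and retaining half of the diagonal in the update is necessary and sufficient to remove it. The same limit holds at rank at least $\sqrt{12n}$ for almost all data and starts, under a nondegeneracy condition in the minimum-trace model.

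We then study the minimum-trace model, with full-rank starts, for the Gram matrix of $n$ normalized Gaussian vectors in $\mathbb R^m$. When $m$ is proportional to $n$, the algorithm is exact with high probability. When $n\ll m\le n^{O(1)}$, it has a phase transition at $m=4(4/(15\pi))^{4/5}n^{9/5}$. The fraction of the optimal off-diagonal objective that it attains tends to one below this threshold, to an explicit smaller number above it, and to zero when $m\gg n^{9/5}$.

## 1. Introduction

Hard thresholding is a standard tool for minimizing a smooth convex function $f$ over sparse vectors, with applications in compressed sensing and regression. Aktaş and Pınar [1] replace the Lipschitz constant in this method by a diagonal scaling matrix (DSM). Given $C\succeq\nabla^2f$, for instance $C=A^TA$ in least squares, they obtain a DSM from the model

$$\min_w\ \frac1p\sum_{j=1}^n w_j^p\quad\text{s.t.}\quad \operatorname{Diag}(w)\succeq C,\qquad p\in\{1,2\}.\tag{1.1}$$

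They solve a factorized dual of (1.1) by block-coordinate maximization (BCM) and propose to update all rows simultaneously. This parallel method scales best in their tests, but they give no convergence theorem for it.

Our purpose is to establish how much of such a theorem is true. We show that the parallel method solves a different semidefinite program, and we compare the two programs both in the worst case and on Gaussian data.

### 1.1. Related Work

Sequential BCM is analyzed in [8, 15]. For simultaneous updates, the closest results are [2, 6]. They make the objective convex by a diagonal shift and, for general data, guarantee criticality of the limits. They do not cover an update that deletes the diagonal.

Two older ideas guide our analysis. Symmetric networks with parallel updates have a two-step Lyapunov function and can oscillate with period two [11]. Jacobi's method for a linear system $S\succ0$ converges exactly when $S$ remains positive definite after its off-diagonal signs are reversed [17]. Corollary 3.5 is a global, nonlinear counterpart of this criterion. We also use the Łojasiewicz argument of [3], saddle avoidance as in [10], and a dimension count modeled on [7].

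For Gaussian symmetric matrices, the leading term of (1.1) with $p=1$ was found in [12]. The rank scale $n^{2/5}$ was predicted in [4]. The recent paper [16] determines the rank and the first correction to the value for orthogonally invariant matrices, and we claim no novelty for those one-edge asymptotics. Our threshold comes from a program in which both edges of the spectrum compete.

### 1.2. Notation

Row $j$ of $B$ is $B[j]$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The positive part of a number or a symmetric matrix is $(\cdot)_+$, and $\lesssim$ hides constants.

For random quantities, $O(\cdot)$ and $o(\cdot)$ hold in probability, and for matrices they refer to the operator norm. "With high probability" means with probability tending to one. We write $\xi\prec\zeta$ if, for every $a>0$, we have $|\xi|\le n^a\zeta$ with high probability, simultaneously over any indices present.

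### 1.3. Contributions and Organization of the Paper

- Section 2 introduces a two-sided version of (1.1).
- Section 3 proves that parallel BCM solves the two-sided model from every full-rank start. It also treats low-rank starts for generic data.
- Section 4 gives the example that determines the worst-case loss and the smallest repair.
- Section 5 treats Gaussian data with $p=1$. It proves exactness at fixed aspect ratios and locates the phase transition.

The random matrix computation is deferred to an appendix.

## 2. Preliminaries

Throughout, $C\succeq0$ and every row of $C$ has a nonzero off-diagonal entry. A coordinate without such an entry separates from (1.1) and can be removed. The dual of (1.1) maximizes, over $Z\succeq0$,

$$J(Z)=\langle C,Z\rangle\ \text{ subject to } Z_{jj}=1\quad(p=1),\qquad J(Z)=\langle C,Z\rangle-\tfrac12\sum_jZ_{jj}^2\quad(p=2).$$

**Lemma 2.1.** *Model (1.1) has a unique solution $w^*$, and the dual attains its value $v^*$. A pair $(w,Z)$ is optimal if and only if*

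$$\operatorname{Diag}(w)\succeq C,\quad Z\succeq0,\quad Z_{jj}=w_j^{p-1},\quad(\operatorname{Diag}(w)-C)Z=0.\tag{2.1}$$

*This holds for any symmetric cost matrix with nonnegative diagonal.*

*Proof.* The model is strictly feasible and has bounded sublevel sets, so semidefinite duality applies. For $p=2$, uniqueness follows from strict convexity. For $p=1$, two solutions satisfy $\operatorname{Diag}(w-w')Z=0$ with $Z_{jj}=1$. ∎

Write $D^*=\operatorname{Diag}(w^*)$. Since $D^*-C\succeq0$ has no zero row, $w_j^*>C_{jj}$ for all $j$.

**Definition 2.2.** Fix $\theta\in[0,1]$ and set

$$c_j=(1-\theta)C_{jj},\qquad M=C-\operatorname{Diag}(c),\qquad \bar C=\operatorname{Diag}(c)-M.$$

The *two-sided model* is

$$\min_w\ \frac1p\sum_jw_j^p\quad\text{s.t.}\quad\operatorname{Diag}(w)\succeq C,\quad\operatorname{Diag}(w)\succeq\bar C.\tag{2.2}$$

**Lemma 2.3.** *Model (2.2) has a unique solution $w^\pm$. Suppose that $\Lambda=\operatorname{Diag}(\lambda)$, $\Lambda'=\operatorname{Diag}(\lambda')$ and $B,B'\in\mathbb R^{n\times r}$ satisfy*

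$$MB'=\Lambda B,\quad MB=\Lambda'B',\quad\|B[j]\|^2=(c_j+\lambda_j)^{p-1},\quad\|B'[j]\|^2=(c_j+\lambda_j')^{p-1}.\tag{2.3}$$

*If $H=\begin{pmatrix}\Lambda&-M\\-M&\Lambda'\end{pmatrix}\succeq0$, then $c+\lambda=c+\lambda'=w^\pm$.*

*Proof.* Apply Lemma 2.1 to $\hat C=\begin{pmatrix}\operatorname{Diag}(c)&M\\M&\operatorname{Diag}(c)\end{pmatrix}$. By symmetry, the unique solution has the form $(w,w)$. A vector $(w,w)$ is feasible for $\hat C$ exactly when $w$ is feasible for (2.2). The hypotheses are the conditions (2.1) for $\hat C$, with $Z$ the Gram matrix of the rows of $B$ and $B'$. ∎

We denote the value of (2.2) by $v^\pm$.

**Lemma 2.4 (Expanding Cone).** *Let a linear map $\Theta$ have an eigenvalue of modulus greater than one. There are a splitting $\mathcal E\oplus\mathcal F$ with $\mathcal E\ne0$, a norm, and $\eta>0$ with the following property. Every linear map within $\eta$ of $\Theta$ preserves the cone $\{\|x_{\mathcal F}\|\le\|x_{\mathcal E}\|\}$ and, on this cone, multiplies $\|x_{\mathcal E}\|$ by at least $1+\eta$.*

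*Proof.* Separate the generalized eigenspaces of modulus greater than one from the rest. In suitable norms, $\Theta$ expands $\mathcal E$ by at least $a$ and $\mathcal F$ by at most $b$, where $a>b>1$. These strict inequalities survive a small perturbation. ∎

## 3. Algorithm and Convergence Analysis

Let $\mathcal B$ be the manifold of $n\times r$ matrices with unit rows if $p=1$, and let $\mathcal B=\mathbb R^{n\times r}$ if $p=2$.

> **Algorithm 1 (Parallel BCM).** Input: $C$, $\theta$, $B_0\in\mathcal B$. For $k=0,1,\dots$, and for all $j$ simultaneously:
>
> 1. Set $g_j=(MB_k)[j]$.
> 2. If $p=1$, set $t_j=1$. If $p=2$, let $t_j$ be the positive root of $t^3-c_jt=\|g_j\|$.
> 3. Set $B_{k+1}[j]=t_jg_j/\|g_j\|$.

Running the inner loops of [1, Section 5] in parallel gives $\theta=0$. The unit-step conditional gradient method applied to the full matrix $C$ is the case $p=1$, $\theta=1$.

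The update reads $B_{k+1}=\Lambda_{k+1}^{-1}MB_k$, where $\Lambda_{k+1}$ is diagonal with entries $\|g_j\|/t_j$. The *weights* are $w_k=c+\operatorname{diag}(\Lambda_k)$. For $p=2$ they are the diagonal of $B_kB_k^T$, as in [1]. For $p=1$ they agree at fixed points with the extraction formula of [1].

**Definition 3.1.** A run is *well defined* if no $g_j$ ever vanishes. It is *regular* if, in addition,

$$\limsup_k\ \min\{\lambda_{\min}(\Lambda_k),\lambda_{\min}(\Lambda_{k+1})\}>0.$$

### 3.1. Convergence of the Even and Odd Iterates

Define on $\mathcal B\times\mathcal B$ the symmetric function

$$E(B,B')=\langle B,MB'\rangle+\Psi(B)+\Psi(B'),\qquad\Psi(B)=\sum_j\Big(\frac{c_j}2\|B[j]\|^2-\frac{p-1}4\|B[j]\|^4\Big).$$

Put $E_k=E(B_k,B_{k+1})$ and $d_k=\|B_{k+1}-B_{k-1}\|_F$.

**Lemma 3.2.** *In a well-defined run, $B_k$ and $\Lambda_k$ are bounded, and for $k\ge1$,*

$$E_k-E_{k-1}\ge\tfrac12\lambda_{\min}(\Lambda_{k+1})d_k^2,\qquad\|\operatorname{grad}E(B_k,B_{k+1})\|_F\le\|M\|d_k.$$

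*Proof.* Let $b=B_{k+1}[j]$, so that $g_j=\lambda b$ with $\lambda=(\Lambda_{k+1})_{jj}$. Replacing $b$ by another admissible row $y$ lowers $E(B_k,\cdot)$ by exactly

$$\tfrac\lambda2\|b-y\|^2+\tfrac14(\|b\|^2-\|y\|^2)^2.$$

For $p=2$, this uses $\|b\|^2=c_j+\lambda$. Taking $y=B_{k-1}[j]$ and summing gives the first inequality.

The same identity shows that $B_{k+1}$ maximizes $E(B_k,\cdot)$ and that $B_k$ maximizes $E(\cdot,B_{k-1})$. The only nonzero part of the gradient is therefore the tangential projection of $M(B_{k+1}-B_{k-1})$. Boundedness follows because $E$ has bounded superlevel sets. ∎

**Lemma 3.3.** *In a regular run, $(B_{2k},\Lambda_{2k})\to(B,\Lambda)$ and $(B_{2k+1},\Lambda_{2k+1})\to(B',\Lambda')$, where $\Lambda,\Lambda'\succ0$ and (2.3) holds.*

*Proof.* Let $y_k$ be the pair $B_k,B_{k+1}$ with the even iterate listed first, so that $\|y_k-y_{k-1}\|_F=d_k$. The multipliers $\Lambda_{k+1},\Lambda_{k+2}$ are continuous functions of the two components of $y_k$. Regularity gives a limit point $\bar y$ at which both are positive definite. Moreover, $E_k\uparrow\bar E=E(\bar y)$.

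By Lemma 3.2 and the Łojasiewicz inequality for analytic functions, there are a neighborhood $\mathcal U$ of $\bar y$ and constants $a>0$, $\beta\in(0,1)$ such that $y_k\in\mathcal U$ implies

$$E_k-E_{k-1}\ge ad_k^2,\qquad E_{k+1}-E_k\ge ad_{k+1}^2,\qquad a(\bar E-E_k)^\beta\le d_k.$$

If $E_k$ reaches $\bar E$, then $d_{k+1}=0$ at a later visit to $\mathcal U$, and the run has period at most two from then on.

Otherwise put $e_k=(\bar E-E_k)^{1-\beta}$. When $y_k\in\mathcal U$, concavity gives $e_k-e_{k+1}\ge(1-\beta)a^2d_{k+1}^2/d_k$. Hence, for a constant $\kappa$,

$$2d_{k+1}\le d_k+\kappa(e_k-e_{k+1}).$$

The distance traveled from $y_k$ up to the first exit from $\mathcal U$ is thus at most $d_k+\kappa e_k$. This tends to zero along a subsequence with $y_k\to\bar y$. So the sequence eventually stays in $\mathcal U$ and converges. Passing to the limit in the update gives (2.3). ∎

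### 3.2. Full-Rank Starts

**Theorem 3.4.** *Suppose $\operatorname{rank}(MB_0)=\operatorname{rank}M$, which holds for every $B_0$ of rank $n$. Then the run is regular, and:*

1. *$w_k\to w^\pm$.*
2. *$B_k-(B_++(-1)^kB_-)\to0$ for matrices satisfying $MB_\pm=\pm\Lambda B_\pm$, where $\Lambda=\operatorname{Diag}(w^\pm-c)$.*
3. *$J(B_kB_k^T)\to v^\pm-2\langle\Lambda,B_-B_-^T\rangle$.*

*Proof.* Let $\mathcal R$ be the range of $M$, and let $V$ be an orthonormal basis of $\mathcal R$. No row of $V$ vanishes, because no row of $M$ does. The matrices $G_k=MB_k$ satisfy

$$G_{k+1}=M\Lambda_{k+1}^{-1}G_k.$$

For a positive diagonal $\Lambda$, the restriction of $M\Lambda^{-1}$ to $\mathcal R$ has determinant $\det(V^TMV)\det(V^T\Lambda^{-1}V)\ne0$. By induction every $G_k$ has range $\mathcal R$, so the run is well defined.

Since $\Lambda_k$ is bounded, the eigenvalues of $V^T\Lambda_k^{-1}V$ are bounded away from zero. Their sum is at least $\min_j\|V[j]\|^2/\lambda_{\min}(\Lambda_k)$. Therefore

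$$\det(V^T\Lambda_k^{-1}V)\ge\kappa/\lambda_{\min}(\Lambda_k)$$

for some $\kappa>0$. If the run were not regular, the product of two consecutive such determinants would tend to infinity. The positive numbers $\det(V^TG_kG_k^TV)$ would then be unbounded, contradicting Lemma 3.2. Thus Lemma 3.3 applies.

Suppose $H\not\succeq0$. Then $\|\Lambda^{-1/2}M\Lambda'^{-1/2}\|^2>1$, and this number is an eigenvalue of $\Theta=M\Lambda^{-1}M\Lambda'^{-1}$ on $\mathcal R$. The maps carrying $G_{2k}$ to $G_{2k+2}$ converge to $\Theta$. Fix a large $k$. Since $G_{2k}$ has range $\mathcal R$, some nonzero vector $G_{2k}x$ lies in the cone of Lemma 2.4. Then $G_{2l}x$ is unbounded as $l\to\infty$, a contradiction.

So $H\succeq0$, and Lemma 2.3 proves part 1. Part 2 follows with $B_\pm=(B\pm B')/2$. For part 3, the row norms in (2.3) give

$$J(BB^T)=v^\pm-\langle\Lambda-M,BB^T\rangle=v^\pm-2\langle\Lambda,B_-B_-^T\rangle,$$

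and the same holds for $B'$. ∎

**Corollary 3.5.** *Consider a run for which parts 1–3 of Theorem 3.4 hold. Its weights converge to $w^*$ if and only if $D^*\succeq\bar C$. If $D^*\succ\bar C$, then $B_k$ converges to a factor of a dual solution. If $D^*\not\succeq\bar C$, then $\lim_kJ(B_kB_k^T)<v^*$.*

*Proof.* The first claim follows from uniqueness. If $D^*\succ\bar C$, then $\Lambda+M=D^*-\bar C\succ0$, so $B_-=0$.

For the last claim, (2.1) and $w^*_j>c_j$ show that every factor of a dual solution is a fixed point of Algorithm 1 with weights $w^*$. If the limit $B$ were such a factor, we would have $w^\pm=w^*$. ∎

### 3.3. Low-Rank Starts

In practice $r$ is of order $\sqrt n$. For $p=1$, part 1 below assumes regularity, which is weaker than the uniform lower bound on $\|g_j\|$ used for the undamped sequential method in [15]. Parts 2 and 3 do not need this assumption.

**Theorem 3.6.** *Fix $p$, $\theta$ and $r\ge\sqrt{12n}$. For almost every $C\succeq0$ and almost every $B_0\in\mathcal B$, the run is well defined, and:*

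1. *If it is regular, parts 1–3 of Theorem 3.4 hold.*
2. *If $p=2$, it is regular.*
3. *If $D^*\not\succeq\bar C$, then $\limsup_kJ(B_kB_k^T)<v^*$.*

*The exceptional matrices $C$ are those for which $M$ lies in a null subset of the symmetric matrices, or of those with zero diagonal when $\theta=0$.*

*Proof.* *Step 1: limits have rank below $r$.* Fix positive diagonal $\Lambda,\Lambda'$ and $d\ge r$. Consider a smooth stratum of the semialgebraic set of symmetric $M$ with $\dim\ker H=d$. Let $\binom B{B'}$ be a basis of the kernel. Both blocks have rank $d$, since $Bx=0$ if and only if $B'x=0$. Differentiating $H\binom B{B'}=0$ shows that every tangent direction $\dot M$ is orthogonal to

$$\{BSB'^T+B'SB^T:\ S=S^T\}.$$

Choose $Y$ with $YB=I$ and $R=YB'$ invertible. The dimension of the displayed space is at least the rank of $S\mapsto RS+SR^T$. The eigenvalues of this operator are $\varrho_a+\varrho_b$ for $a\le b$, where the $\varrho_a\neq0$ are the eigenvalues of $R$. The pairs with zero sum form a bipartite graph, so there are at most $d^2/4$ of them. The stratum thus has codimension at least $d(d+1)/2-d^2/4>3n$.

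Varying the $2n$ entries of $\Lambda,\Lambda'$ leaves a set of codimension greater than $n$. This set is null even among matrices with zero diagonal. We exclude it, together with those $M$ that are singular or have a zero row sum. The limit of every regular run now has rank below $r$.

*Step 2: preimages of null sets are null.* Let $\Phi$ be the update map, which is smooth on an open set of full measure. For $p=2$, it is a diffeomorphism onto its image.

For $p=1$, the kernel of $D\Phi(B)$ consists of the tangent vectors of the form $M^{-1}\operatorname{Diag}(a)MB$. It is therefore trivial unless

$$\det\big(M^{-1}\circ(BB^TM)\big)=0,$$

where $\circ$ is the entrywise product. When all rows of $B$ coincide, this polynomial equals $\det(M^{-1})\prod_j(M\mathbf 1)_j\ne0$. It is thus nonzero almost everywhere on the connected analytic manifold $\mathcal B$.

In both cases, preimages of null sets under $\Phi$ are null. In particular, almost every run is well defined.

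*Step 3: part 1.* Suppose a regular run has a limit with $H\not\succeq0$. Choose $x\ne0$ with $Bx=B'x=0$. Then

$$D(\Phi^2)(B)[ux^T]=\Lambda^{-1}M\Lambda'^{-1}Mu\,x^T,$$

so this derivative has an eigenvalue greater than one. Work in a small convex chart around $B$. By Lemma 2.4, the set of points whose $\Phi^2$-orbit stays in the chart meets each translate of $\mathcal E$ at most once, so it is null.

Countably many such charts cover all these fixed points. By Step 2, almost no run converges to one of them. For the remaining regular runs $H\succeq0$, and the proof of Theorem 3.4 finishes as before.

*Step 4: part 2.* For $p=2$,

$$|\det D\Phi(B_k)|=|\det M|^r\prod_j(\Lambda_{k+1})_{jj}^{-(r-1)}(3t_j^2-c_j)^{-1}.$$

Thus $|\det D(\Phi^2)(B_k)|\to\infty$ on an irregular run. Suppose such runs have positive measure. Then, for some $N$, a set of starts of positive measure satisfies $E_0\ge-N$ and $|\det D(\Phi^2)(B_k)|\ge2$ for all $k\ge N$. Since $\Phi$ is injective, the images of this set have unbounded volume. But they lie in one bounded set, a contradiction.

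*Step 5: part 3.* If $\limsup_kJ(B_kB_k^T)=v^*$, some limit point of $B_k$ is a factor of a dual solution. It is a fixed point with positive multipliers, so the run is regular. Part 1 and Corollary 3.5 give a contradiction. ∎

## 4. The Worst Case

The limiting weights $w^\pm$ always define a valid DSM. We now determine how far from optimal it can be.

**Theorem 4.1.** *Let $p\in\{1,2\}$.*

1. *The supremum of $\|w^\pm\|_p/\|w^*\|_p$ over all $n$ and $C$ is $\max\{1,2(1-\theta)\}$.*
2. *If $\theta\ge\frac12$, Algorithm 1 converges to a factor of a dual solution for every $C$ and every start of rank $n$.*
3. *If $\theta<\frac12$, there is a Gram matrix $C$ of unit vectors for which $\langle C,B_kB_k^T\rangle\to0$ from every start of rank $n$. For $\theta=0$, one can take any $n\ge3$.*

*Proof.* Since $C\succeq0$, we have $\bar C\preceq2\operatorname{Diag}(c)$. The entrywise maximum of $w^*$ and $2c$ is therefore feasible for (2.2), which gives the upper bound in part 1. If $\theta\ge\frac12$, then $w_j^*>2c_j$, so $D^*\succ\bar C$ and part 2 follows from Corollary 3.5.

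For the example, take the Gram matrix of a regular simplex,

$$C=\frac{nI-\mathbf 1\mathbf 1^T}{n-1},\qquad\text{with $n$ such that }\ \frac n{n-1}<2(1-\theta).$$

Uniqueness and permutation symmetry give $w^*=\frac n{n-1}\mathbf 1$ and $w^\pm=2(1-\theta)\mathbf 1$. Letting $n\to\infty$ completes part 1. In this example $\Lambda-M\succ0$ and $\Lambda+M=C$. Theorem 3.4 then gives $B_+=0$ and $CB_-=0$, which proves part 3. ∎

For $p=1$, the algorithm in this example drives the dual objective to its global minimum.

## 5. Gaussian Sensing Matrices

In this section $p=1$ and $\theta=0$. Let $A^\circ\in\mathbb R^{m\times n}$ be standard Gaussian, and obtain $A$ by normalizing its columns, as in the recovery experiments of [1]. Set

$$C=A^TA,\qquad C^\circ=(A^\circ)^TA^\circ/m,\qquad\rho=n/m.$$

Thus $M=C-I$ and $\bar C=2I-C$. We assume $n\lesssim m\le n^{O(1)}$. The eigenvectors of $C^\circ$ are Haar distributed, and concentration of the column norms gives $\|C-C^\circ\|\prec m^{-1/2}$.

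We use the following consequence of eigenvalue rigidity [5, Theorem 2.10]. Define $\gamma_j$ by

$$\int_{\gamma_j}^2\frac{\sqrt{4-x^2}}{2\pi(1+\rho+\sqrt\rho\,x)}\,dx=\frac jn.\tag{5.1}$$

The $j$th largest eigenvalue of $(C^\circ-(1+\rho)I)/\sqrt\rho$ differs from $\gamma_j$ by $\prec n^{-2/3}$. This holds for $j\le\min(m,n)/2$, and for all $j$ when $\rho\le\frac12$.

### 5.1. Fixed Aspect Ratio

The solver experiments in [1] use $m=\lfloor n/8\rfloor$. At any fixed ratio, the second constraint in (2.2) turns out to be inactive.

**Theorem 5.1.** *Suppose $m/n$ has a finite positive limit, and let $L=\|C\|$. Then $\max_j|w_j^*-L|\to0$ in probability. With high probability, $D^*\succ\bar C$, so Algorithm 1 solves (1.1) from every start of rank $n$.*

*Proof.* Let $Z^*$ be a dual solution and put $X=Z^*/n$.

*Step 1: the value.* Following the spectral construction of [12], take the top $K_1=\lfloor\sqrt n\rfloor$ eigenvectors of $C^\circ$ and multiply them by $\sqrt{n/K_1}$. The row norms differ from one by $\prec n^{-1/4}$. The corresponding eigenvalues are within $O(n^{-1/3})$ of $L$. Normalizing the rows gives $L-v^*/n\prec n^{-1/4}$.

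*Step 2: $Z^*$ has no large eigenvalue.* Let $V$ contain the top $K_2=\lfloor n^{4/5}\rfloor$ eigenvectors of $C^\circ$, and put $N=V^TXV$. The other eigenvalues lie at least a constant times $n^{-2/15}$ below the largest. Step 1 therefore gives

$$1-\operatorname{tr}N\prec n^{-7/60},\qquad\|X-VNV^T\|_*\prec n^{-7/120}.$$

Realize $V$ as the polar factor of a standard Gaussian matrix $\Gamma$ with rows $z_i$. Then $\|V-\Gamma/\sqrt n\|=O(n^{-1/10})$. Since $X_{ii}=1/n$, and the nuclear norm bounds the $\ell_1$ norm of the diagonal,

$$\frac1n\sum_i|z_i^TNz_i-1|\prec n^{-7/120}.$$

By symmetrization and contraction [9], the expected supremum over $\|N\|_*\le1$ of the deviation of this average from its mean is at most

$$\frac4n\mathbb E\Big\|\sum_i\epsilon_iz_iz_i^T\Big\|\le n^{-1/10+o(1)}.$$

Here the $\epsilon_i$ are random signs, and we used the matrix Khintchine inequality [14]. For fixed $N$, equivalence of moments of Gaussian quadratics gives $\mathbb E|z^TNz-1|\gtrsim\|N\|_F$. Hence $\|X\|\prec n^{-7/120}$, and $\|Z^*\|\le n^{19/20}$ with high probability.

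*Step 3: comparing two weights.* For $h\in(0,1)$, let $S_i=I+he_ie_i^T$ and

$$f_i=\max\{\langle S_iCS_i,Z\rangle:\ Z\succeq0,\ \operatorname{diag}Z=\mathbf 1,\ \|Z\|\le n^{19/20}\}.$$

Testing $Z^*$ and using $CZ^*=D^*Z^*$ gives the first inequality below. The relation $S_jD^*S_j\succeq S_jCS_j$ gives the second:

$$f_i\ge v^*+2hw_i^*,\qquad f_j\le v^*+(2h+h^2)w_j^*.\tag{5.2}$$

Consider the event that $\|A\|$ is at most a large constant and every column of $A^\circ$ has norm at least $\sqrt m/2$. It has high probability and is invariant under column permutations.

Fix all columns except $i$ and $j$. Changing these two affects only two rows and columns of $C$, and each row of an admissible $Z$ has norm at most $n^{19/40}$. On the event, $f_i$ is therefore $O(n^{-1/40})$-Lipschitz in the two Gaussian columns. Extend it to a globally Lipschitz function with the same constant.

Swapping the two columns preserves their law and turns $f_i$ into $f_j$. Gaussian concentration and a union bound give $|f_i-f_j|\prec n^{-1/40}$ for all pairs. With $h=n^{-1/80}$, (5.2) yields

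$$\max_iw_i^*\le(1+h/2)\min_jw_j^*+o(1).$$

Feasibility of $w^*$ gives $\max_iw_i^*\ge L$, and feasibility of $L\mathbf 1$ gives $\min_jw_j^*\le L$. This proves the first claim. Finally, the limits of the extreme Wishart eigenvalues give

$$\lambda_{\min}(D^*-\bar C)\ge(1+\sqrt\rho)^2+(1-\sqrt\rho)_+^2-2-o(1)>0.\qquad∎$$

The theorem also limits the benefit of this DSM. By the gradient characterization of stationarity in [1], $D^*$-stationarity lies between $(1-o(1))L$-stationarity and $(1+o(1))L$-stationarity, for all sparsity levels and observation vectors at once.

### 5.2. The Phase Transition

Now let $m/n\to\infty$, and set

$$W=\frac{C-(1+\rho)I}{\sqrt\rho},\qquad\mu=\Big(\frac{15\pi}{4n}\Big)^{2/5}.$$

For a symmetric matrix $Y$, the normalized two-sided value and its dual form are

$$\begin{aligned}\nu(Y)&=\min\{\tfrac1n\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq\pm Y\}\\&=\max\{\langle Y,X_+-X_-\rangle:\ X_\pm\succeq0,\ \operatorname{diag}(X_++X_-)=\tfrac1n\mathbf 1\}.\end{aligned}\tag{5.3}$$

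The function $\nu$ is convex and $1$-Lipschitz in the operator norm. The next proposition is proved in Appendix A.

**Proposition 5.2.** *If $m/n\to\infty$ and $m\le n^{O(1)}$, then for every fixed $s\in\mathbb R$,*

$$\nu(W+s\mu I)=2+\mu F(s)+o(\mu),\qquad F(s)=\min_x\Big\{-x+\tfrac27(x+s)_+^{7/2}+\tfrac27(x-s)_+^{7/2}\Big\}.$$

Since $J(Z)=n+\langle M,Z\rangle$, the ratio in the next theorem is the attained fraction of the possible improvement over $Z=I$.

**Theorem 5.3.** *Suppose $m/n\to\infty$, $m\le n^{O(1)}$ and $m/n^{9/5}\to\alpha\in[0,\infty]$. Let*

$$\alpha_*=4\Big(\frac4{15\pi}\Big)^{4/5}\approx0.556.$$

*Put $\tau=0$ if $\alpha\le\alpha_*$. Otherwise let $\tau\in(0,\frac12]$ solve*

$$(1-\tau)^{2/5}-\tau^{2/5}=\sqrt{\alpha_*/\alpha}.$$

*Uniformly over runs satisfying parts 1–3 of Theorem 3.4, and in particular over all starts of rank $n$,*

$$\frac{\lim_k\langle M,B_kB_k^T\rangle}{v^*-n}\longrightarrow1-2\tau\quad\text{in probability}.$$

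*If $\alpha>\alpha_*$, then $D^*\not\succeq\bar C$ with high probability.*

*Proof.* The minimizer in $F(s)$ solves $(x+s)_+^{5/2}+(x-s)_+^{5/2}=1$. Thus $F$ is convex and differentiable, with

$$F'(s)=(x+s)_+^{5/2}-(x-s)_+^{5/2}.$$

For $s\ge\frac12$, we have $F'(s)=1$. For $0\le s<\frac12$, we have $F'(s)=1-2t$, where $(1-t)^{2/5}-t^{2/5}=2s$.

Write $Y=M/\sqrt\rho=W+s_n\mu I$, where $s_n=\sqrt\rho/\mu\to s=\frac12\sqrt{\alpha_*/\alpha}$. By Theorem 3.4, the matrices $X_\pm=B_\pm B_\pm^T/n$ are feasible and complementary in (5.3), hence optimal. It follows that $\operatorname{tr}X_+-\operatorname{tr}X_-$ is a subgradient at $s_n$ of the convex function

$$u\mapsto\frac{\nu(W+u\mu I)-2}\mu.$$

Bounding this subgradient by difference quotients at fixed points and applying Proposition 5.2 gives

$$\operatorname{tr}X_+-\operatorname{tr}X_-\to1-2\tau.\tag{5.4}$$

When $s=\infty$, the upper bound comes from $\operatorname{tr}X_++\operatorname{tr}X_-=1$.

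Both $\|Y\|$ and $\nu(Y)$ tend to $2$. Optimality therefore forces $\langle Y,X_\pm\rangle=\pm2\operatorname{tr}X_\pm+o(1)$. Also $\langle B_+,MB_-\rangle=0$, since it equals both $\langle B_+,\Lambda B_-\rangle$ and its negative. Consequently,

$$\lim_k\langle M,B_kB_k^T\rangle=n\sqrt\rho\,\big(2(1-2\tau)+o(1)\big).$$

For the denominator, apply the same subgradient argument to an optimal pair for $W+\mu I$. It has $\operatorname{tr}X_-=o(1)$, so the feasible matrix $Z=n(X_++X_-)$ satisfies $\langle Y,Z\rangle=(2-o(1))n$. Together with $\|Y\|\to2$, this gives $v^*-n=(2+o(1))n\sqrt\rho$ and proves the limit.

Finally, let $s<\frac12$. Shifting a majorizer of $W+\mu I$ gives a diagonal majorizer of $Y$ with mean entry $2+\mu(F(1)-1+s)+o(\mu)$. Since $F(1)-F(s)<1-s$, this is below $\nu(Y)$ with high probability. Thus $v^*<v^\pm$, which means $D^*\not\succeq\bar C$. ∎

For $m\ge n$, the matrix $M$ has a density among symmetric matrices with zero diagonal. Theorem 3.6 therefore transfers the limit $1-2\tau$ to almost every regular run of rank $r\ge\sqrt{12n}$. Above the threshold, with high probability almost every run of that rank fails to solve the dual, whether or not it is regular.

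The loss in Theorem 5.3 is relative to $v^*-n$. In this regime $C$ is close to the identity, so the trace of the computed DSM is still within a factor $1+o(1)$ of the optimum.

## 6. Conclusion

We showed that parallel BCM, from full-rank starts, computes a two-sided majorizer. This gives an exact criterion for its weights to be optimal, a sharp worst-case factor of two, and the sharp repair $\theta=\frac12$. For the minimum-trace model on Gaussian data, the unrepaired method is exact with high probability at fixed aspect ratios. It loses a constant fraction of the off-diagonal objective beyond $m=\alpha_*n^{9/5}$.

Two questions remain. For $n\ll m<\alpha_*n^{9/5}$, we proved asymptotic optimality but not exact optimality. For $p=1$ and low-rank starts, we do not know whether regularity holds almost surely.

## Appendix A. The Value of the Two-Sided Model

We first need an estimate for Haar matrices. Its proof adapts the comparison with Gaussian matrices in [13].

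**Lemma A.1.** *Let $O$ be Haar distributed on the orthogonal group of order $N\ge2$. Let $T$ be symmetric with trace zero, and let $R$ be fixed. For every $q\ge1$,*

$$\big(\mathbb E\|R^TO^TTOR\|^q\big)^{1/q}\le\frac{\kappa_q}N\big(\|T\|_F\|R\|\|R\|_F+\|T\|\|R\|_F^2\big).$$

*Proof.* Write a standard Gaussian matrix in polar form, $\Gamma=O\Sigma$, with independent factors. The self-adjoint map $S\mapsto\mathbb E\,\Sigma S\Sigma$ commutes with orthogonal conjugation and sends $I$ to $NI$. It therefore acts as a scalar $a$ on the irreducible space of traceless symmetric matrices. Taking its trace gives

$$a\Big(\frac{N(N+1)}2-1\Big)+N=\frac{\mathbb E(\operatorname{tr}\Sigma)^2+N^2}2.$$

By Hölder's inequality, $(\mathbb E\operatorname{tr}\Sigma)^2\ge(\mathbb E\operatorname{tr}\Sigma^2)^3/\mathbb E\operatorname{tr}\Sigma^4\ge N^3/3$. Hence $a\ge N/6$.

We have $aO^TTO=\mathbb E[\Gamma^TT\Gamma\mid O]$. For an independent copy $\Gamma'$, the matrix $\Gamma'^TT\Gamma'$ has mean zero, and $\Gamma^TT\Gamma-\Gamma'^TT\Gamma'$ has the law of $\Gamma^TT\Gamma'+\Gamma'^TT\Gamma$. By Jensen's inequality, it suffices to bound $R^T\Gamma^TT\Gamma'R$.

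Chevet's inequality and Gaussian moment equivalence [9] state that

$$(\mathbb E\|R_1\Gamma R_2\|^q)^{1/q}\le\kappa_q(\|R_1\|\|R_2\|_F+\|R_1\|_F\|R_2\|).$$

Apply this first to $\Gamma$ and then to $\Gamma'$, using also $(\mathbb E\|T\Gamma'R\|_F^q)^{1/q}\le\kappa_q\|T\|_F\|R\|_F$. ∎

*Proof of Proposition 5.2.* We construct feasible points for both programs in (5.3), with duality gap $o(\mu)$. By rigidity, we may replace $W$ by $U\operatorname{Diag}(\gamma)U^T$, with $U$ Haar, at a cost $\prec n^{-1/2}$. Put $Y=W+s\mu I$, and let $\sigma$ range over the two signs.

*Step 1: the two edges.* Since $\rho\to0$, the density in (5.1) is uniformly $1+o(1)$ times the semicircle density. For $t=O(\mu)$, the number of $\gamma_j$ within $t$ of either edge is $(1+o(1))\frac2{3\pi}nt^{3/2}+O(1)$. For $\ell=2-x\mu$, it follows that, locally uniformly in $x$,

$$\operatorname{tr}(\sigma Y-\ell I)_+\to(x+\sigma s)_+^{5/2},\qquad\mu^{-1}\operatorname{tr}(\sigma Y-\ell I)_+^2\to\tfrac47(x+\sigma s)_+^{7/2}.$$

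Set $X_\sigma=(\sigma Y-\ell I)_+$ and $X=X_++X_-$. Choose the deterministic level $\ell$ so that $\operatorname{tr}X=1$, and put $\omega=\frac12\|X\|_F^2$. Then $X_+X_-=0$, $\|X\|=O(\mu)$, $\operatorname{rank}X=O(n^{2/5})$, and

$$\ell+\omega=2+\mu F(s)+o(\mu).\tag{A.1}$$

Let $K=\lfloor n^{9/20}\rfloor$, and let $V$ consist of the first $K$ and last $K$ columns of $U$. Put $P=VV^T$ and $Q=I-P$. Then $X=V\Xi V^T$ for a deterministic diagonal $\Xi$.

Let $G_\sigma$ be the inverse of $2I-\sigma W$ on the range of $Q$, extended by zero. Its nonzero eigenvalues are of order $(n/j)^{2/3}$ with $j\ge K$. The semicircle integral of $(2-x)^{-1}$ is one, so

$$\|G_\sigma\|\lesssim n^{11/30},\qquad\|G_\sigma\|_F\lesssim n^{71/120},\qquad\chi_\sigma:=\frac{\operatorname{tr}G_\sigma}{n-2K}\to1.\tag{A.2}$$

*Step 2: the diagonal correction.* Write $V=\Gamma S/\sqrt n$, where $\Gamma$ is standard Gaussian with rows $z_i$ and $S=(\Gamma^T\Gamma/n)^{-1/2}=I+O(n^{-11/40})$. Given $\Gamma$, the other columns of $U$ form a Haar basis of the range of $Q$. Define

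$$\delta_i=\tfrac12(z_i^T\Xi z_i-1),\qquad\Delta=\operatorname{Diag}(\delta).$$

The $\delta_i$ are independent and centered, with variance $\omega=O(\mu)$. Gaussian moment bounds give

$$\|\Delta\|\prec\sqrt\mu,\qquad\|\Delta\|_F=O(\sqrt{n\mu}),\qquad\operatorname{tr}\Delta=O(\sqrt{n\mu}).$$

They also give $\|z_i\|\prec\sqrt K$ and $\|\Xi z_i\|\prec\sqrt\mu$. Hence, uniformly in $i$,

$$\|Pe_i\|\prec n^{-11/40},\qquad nX_{ii}=z_i^TS\Xi Sz_i=1+2\delta_i+o(\sqrt\mu).\tag{A.3}$$

Direct computation gives $\mathbb E\,\delta_iz_iz_i^T=\Xi$ and $\mathbb E\,\delta_i^2z_iz_i^T=\omega I+2\Xi^2$. For $q=1,2$, symmetrization and the matrix Khintchine inequality bound the expected deviation of $n^{-1}\sum_i\delta_i^qz_iz_i^T$ from its mean by a constant times

$$\frac{\sqrt{\log n}}n\,\mathbb E\Big[\|\Gamma\|\max_i|\delta_i|^q\|z_i\|\Big]\le\mu^{q/2}n^{-11/40+o(1)}=o(\mu).$$

Conjugating by $S$ yields

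$$P\Delta P=X+o(\mu),\qquad P\Delta^2P=\omega P+o(\mu).\tag{A.4}$$

*Step 3: the remaining eigenvectors.* We apply Lemma A.1 three times on the range of $Q$, conditionally on $\Gamma$.

First take $T$ to be the traceless part of $Q\Delta Q$, and $R$ to be the diagonal form of $G_\sigma^{1/2}$. The scalar part of $Q\Delta Q$ is $O(n^{-7/10})$. By (A.2),

$$\|G_\sigma^{1/2}\Delta G_\sigma^{1/2}\|\prec n^{-1/60}.\tag{A.5}$$

Next take $T$ to be the diagonal form of $G_\sigma-\chi_\sigma Q$, and $R$ to be the projection onto the range of $Q\Delta P$, which has rank at most $2K$. This gives $\|R(G_\sigma-\chi_\sigma Q)R\|\prec n^{-11/60}$. With (A.4), we obtain

$$P\Delta G_\sigma\Delta P=\omega P+o(\mu).\tag{A.6}$$

Finally, use the same $T$ and projections of rank at most two. For any polynomial number of pairs $x,y$ determined by $\Gamma$, high moments and a union bound give

$$x^T(G_\sigma-\chi_\sigma Q)y\prec n^{-49/120}\|x\|\|y\|.\tag{A.7}$$

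*Step 4: the upper bound.* Put $H_\sigma=(\ell+\omega)I+\Delta-\sigma Y$ and $N_\sigma=P(\ell I-\sigma Y+X)P$. The definition of $X$ gives $N_\sigma\succeq0$ and $N_\sigma X_\sigma=0$. By (A.4),

$$PH_\sigma P=N_\sigma+\omega P+o(\mu),\qquad QH_\sigma P=Q\Delta P.$$

By (A.5) and $\mu\|G_\sigma\|\to0$, the block $QH_\sigma Q$ lies between the multiples $(1\pm o(1))\,Q(2I-\sigma W)Q$ in the semidefinite order. Its Schur complement is therefore $N_\sigma+o(\mu)$, by (A.6). Thus some

$$\Lambda=(\ell+\omega+o(\mu))I+\Delta$$

satisfies $\Lambda\succeq\pm Y$. Its mean diagonal entry is $\ell+\omega+o(\mu)$.

*Step 5: the lower bound.* Define $R_\sigma=(I-G_\sigma\Delta)X_\sigma^{1/2}$. The block estimates of Step 4 and (A.6) give

$$\langle\Lambda-\sigma Y,R_\sigma R_\sigma^T\rangle=\langle N_\sigma+(\omega-2\omega+\omega)P,X_\sigma\rangle+o(\mu)=o(\mu).\tag{A.8}$$

It remains to check the row norms. Write

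$$G_\sigma=\chi_\sigma I-\chi_\sigma P+(G_\sigma-\chi_\sigma Q).$$

By (A.3) and (A.4), we have $n(P\Delta X_\sigma)_{ii}\prec K\mu^2$ and $\|\Delta X_\sigma e_i\|\prec\mu^{3/2}n^{-11/40}$. Then (A.7) gives

$$n(G_\sigma\Delta X_\sigma)_{ii}-\chi_\sigma\delta_i\,n(X_\sigma)_{ii}\prec n^{-7/20}+n^{-17/60}.$$

Apply (A.7) also with $x=e_i$ and $y$ a column of $\Delta V$. Since $\operatorname{tr}X_\sigma\le1$, the same decomposition gives

$$n\|e_i^TG_\sigma\Delta X_\sigma^{1/2}\|^2\prec\mu+K\mu^3+n^{11/60}\mu\lesssim n^{-13/60}.$$

Both errors are $o(\sqrt\mu)$. Summing over the two signs and using (A.3) and $\chi_\sigma\to1$, we find, uniformly in $i$,

$$n\sum_\sigma\|R_\sigma[i]\|^2=1+2\delta_i-2\delta_i\sum_\sigma\chi_\sigma\,n(X_\sigma)_{ii}+o(\sqrt\mu)=1+o(1)|\delta_i|+o(\sqrt\mu).$$

Rescale the rows of $(R_+,R_-)$ to have squared norm $1/n$, and call the result $(\tilde R_+,\tilde R_-)$. The squared Frobenius norm of this change is $o(\mu)$. The matrices $\tilde R_\sigma\tilde R_\sigma^T$ are feasible in (5.3). Since $\Lambda-\sigma Y$ is positive semidefinite and has norm $O(1)$, (A.8) shows that their duality gap with $\Lambda$ is

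$$\sum_\sigma\langle\Lambda-\sigma Y,\tilde R_\sigma\tilde R_\sigma^T\rangle=o(\mu).$$

Hence $\nu(Y)=\ell+\omega+o(\mu)$, and (A.1) completes the proof. ∎
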